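# The Continuum Limit of Bayesian Adaptive Thin-Plate Splines

Claude

*Autonomous unpublished manuscript*

The Bayesian adaptive thin-plate spline (BATS) of Yue and Speckman is defined on a lattice whose resolution the user chooses. We determine what the model becomes when a square lattice is refined. For every fixed precision $\eta$ of the log-variance field the standardized prior converges, with a phase transition at $\eta=1/(8\pi)$. Above this value the limiting surface is continuous inside the square, with Hölder exponent $\{1-(8\pi\eta)^{-1/2}\}^2$. At and below it the surface is unbounded on every open set, and below it the local variances form a Pitman–Yor process. For fixed data at interior locations, the original Pareto hyperprior cannot reach these limits. Whatever its scale, the posterior can keep the noise precision and the total variance away from zero and infinity only by making the variance field asymptotically uniform. Parameterizing by the total variance, with a fixed proper hyperprior satisfying one moment condition, gives a convergent posterior that remains nonstationary.

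**Key Words:** Discretization invariance; Free boundary; Gaussian multiplicative chaos; Intrinsic autoregression.

## 1. INTRODUCTION

Gaussian Markov random fields (GMRFs) are often fitted to scattered data by binning the observations on a lattice. The lattice is then a computational device, and inference ought to settle down as it is refined. For the usual Gaussian priors it does, once the precision is scaled by a power of the mesh.

Yue and Speckman (2010) made such a smoother spatially adaptive through the hierarchy

$$\mathbf{Bz}\mid\delta,\boldsymbol\gamma\sim \mathrm N\big(\mathbf 0,\delta^{-1}\operatorname{diag}(e^{-\gamma_x})\big),\qquad [\boldsymbol\gamma\mid\eta]\propto\exp\Big(-\frac\eta2\boldsymbol\gamma'\mathbf M\boldsymbol\gamma\Big)I_{(\mathbf 1'\boldsymbol\gamma=0)}.\tag{1.1}$$

Here $\mathbf B$ is an edge-corrected Laplacian with one corner row deleted, and $\mathbf M$ is the structure matrix of a first-order intrinsic GMRF. We ask whether (1.1) is the discretization of anything. In two dimensions $\boldsymbol\gamma$ has no pointwise limit, so there is no limiting variance function. We show that a limit nevertheless exists for every $\eta$, find its regularity, and determine the consequences for the posterior.

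Limits of the nonadaptive first- and second-order fields were studied by Besag and Mondal (2005) and Cipriani, Dan, and Hazra (2019), and the scaling of their hyperpriors by Sørbye and Rue (2014). Yue et al. (2014) and Roininen et al. (2019) built adaptive priors with continuum versions by using a continuous process in the second layer. The precedent for our negative result is Lassas and Siltanen (2004), who showed that a total variation prior becomes Gaussian or degenerates under refinement.

Our main tool is Gaussian multiplicative chaos (Kahane 1985). White noise modulated by chaos has been used to model turbulence (Robert and Vargas 2008). For a first-order field with *zero boundary values*, the exponentiated lattice field was treated by Rhodes and Vargas (2014) and, beyond the critical point, by Biskup and Louidor (2018). The critical value and the interior behavior of our variance field come from this theory. The intrinsic field has a *free* boundary, which asymptotically doubles its variance on the edges and quadruples it at the corners. This puts it outside those results and outside the general theory of maxima of Ding, Roy, and Zeitouni (2017). The closest free-boundary work we know is Huang, Rhodes, and Vargas (2018), on finiteness of the continuum measure in a disc up to the critical point. We prove a boundary estimate that is uniform in the lattice, allows corners, and holds in all three phases.

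Section 2 gives the limits of the prior, Section 3 treats posteriors, and Section 4 concludes. The longer proofs are in the Appendix.

## 2. THE ADAPTIVE PRIOR ON A FINE LATTICE

### 2.1 THE PRIOR AS A RANDOM POTENTIAL

Divide $D=[0,1]^2$, with interior $D^\circ$, into $N\times N$ cells. Put a site at each cell center, and regard lattice vectors as step functions. Let $o$ be the site nearest the origin and $\mathbf L$ the four-neighbor graph Laplacian. Then $\mathbf B$ is $-\mathbf L$ without row $o$, and $\mathbf M$ is the graph Laplacian of the remaining $n=N^2-1$ sites. (Where the printed indices of Yue and Speckman differ from their verbal description, we follow the description.) Define

$$\beta=(2\pi\eta)^{-1/2},\qquad h_x=-\gamma_x/\beta,\qquad T_N=\sum_{x\ne o}e^{\beta h_x},\qquad V=\frac{T_N}{\delta},\qquad \nu_N\{x\}=\frac{e^{\beta h_x}}{T_N}.$$

The law of $\mathbf h$ does not depend on $\eta$. The number $V$ is the total of the local variances in (1.1), and the probability measure $\nu_N$ says where they are placed. The nonadaptive model has uniform $\nu_N$.

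Let $G_N=\mathbf L^+$ and $k_N(s,x)=G_N(s,x)-G_N(s,o)$. The entries of $\mathbf{Lz}$ sum to zero, so (1.1) is equivalent to

$$z=\bar z+\sqrt V\,u_N,\qquad u_N(s)=\sum_{x\neq o}k_N(s,x)\sqrt{\nu_N\{x\}}\;\epsilon_x,\tag{2.1}$$

with independent standard normal $\epsilon_x$ and a flat prior on $\bar z$.

### 2.2 COVARIANCE OF THE LOG VARIANCES

Let $g$ be the mean-zero Green function of $-\Delta$ on the torus $(\mathbb R/2\mathbb Z)^2$, and let $R$ run over the four maps $(\pm x_1,\pm x_2)$. The Neumann Green function of $D$ is $G(x,y)=\sum_Rg(x-Ry)$.

**Fact 1.** *Let $K_N$ be either $2\pi G_N$ or $\operatorname{cov}(\mathbf h)$. Uniformly, with distances taken on the torus,*

$$K_N(x,y)=\sum_R\log\frac1{|x-Ry|+1/N}+O(1).\tag{2.2}$$

*Also, $K_N\to2\pi G$ uniformly on $|x-y|\ge\varepsilon$. Locally uniformly in $D^\circ$, $K_N(x,x)-\log N$ converges to a constant plus $\lim_{y\to x}\{2\pi G(x,y)+\log|x-y|\}$.*

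**Proof:** By reflection, $G_N(x,y)=\sum_Rg_N(x-Ry)$, where $g_N$ is the discrete torus Green function. The planar potential kernel satisfies $\mathfrak a(0)=0$ and $\mathfrak a(k)=(2\pi)^{-1}\log|k|+c_0+O(|k|^{-2})$ (Lawler and Limic 2010, sec. 4.4). Let $\chi$ be a smooth cutoff equal to one near the origin, and subtract $\chi(x)\{(2\pi)^{-1}\log N+c_0-\mathfrak a(Nx)\}$ from $g_N$. The graph Laplacian of the remainder, times $N^2$, converges uniformly to $-\Delta F$ for the smooth function $F=g+(2\pi)^{-1}\chi\log|x|$. The means converge too. Parseval's identity gives $\sum|g_N|=O(N^2)$, so the remainder converges uniformly to $F$. This proves the claims for $2\pi G_N$.

Let $\mathbf e$ be the difference of the indicators of the two neighbors of $o$. Eliminating $o$ from $\mathbf L$ leaves $\mathbf M+\mathbf{ee}'/2$. Hence, on contrasts,

$$\mathbf M^+=G_N+\boldsymbol\psi\boldsymbol\psi'/(2-\mathbf e'\boldsymbol\psi),\qquad\boldsymbol\psi=G_N\mathbf e.$$

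The effective resistance $\mathbf e'\boldsymbol\psi$ is at most one, and it bounds $|\boldsymbol\psi|$ by the maximum principle. By the first part, $\boldsymbol\psi\to0$ uniformly away from the origin. Recentering over $n$ sites changes covariances by $O(N^{-2}\log N)$. □

### 2.3 LIMIT OF THE VARIANCE FIELD

There are three cases, each with its own normalizing sequence.

Case 1: $\eta>1/(8\pi)$, so $\beta<2$, and $a_N=N^{2+\beta^2/2}$.

Case 2: $\eta=1/(8\pi)$, so $\beta=2$, and $a_N=N^4(\log N)^{-1/2}$.

Case 3: $\eta<1/(8\pi)$, so $\beta>2$, and $a_N=N^{2\beta}(\log N)^{-3\beta/4}$.

Let $\Gamma$ be the centered Gaussian generalized field with covariance $2\pi G$, and $\Gamma_\varepsilon$ its smooth mollification at scale $\varepsilon$. In Cases 1 and 2, its chaos measure on $D^\circ$ is

$$\mu(dx)=\lim_{\varepsilon\to0}\varepsilon^{\beta^2/2}e^{\beta\Gamma_\varepsilon(x)}dx,\tag{2.3}$$

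with an extra factor $\sqrt{\log(1/\varepsilon)}$ in Case 2.

**Theorem 1.** *Fix $\eta>0$. Then $\log(T_N/a_N)$ is tight, and $\nu_N$ converges in law, for the weak topology on $D$, to a random probability measure $\nu$. Almost surely $\nu$ has full support and $\nu(\partial D)=0$.*

*Cases 1 and 2: $\mu$ is finite, and $\nu=\mu/\mu(D^\circ)$ has no atoms.*

*Case 3: $\nu$ is purely atomic. Its masses have the Poisson–Dirichlet law with discount $\sqrt{8\pi\eta}$ and concentration zero. Independently of the masses, the locations are conditionally iid from a random nonatomic measure whose law does not depend on $\eta$.*

Thus in Case 3 the variances form a Pitman–Yor process with a random base measure. Since

$$\log T_N(\beta+1)-\log T_N(\beta)\le\max_xh_x\le\beta^{-1}\log T_N(\beta),$$

the theorem also locates the maximum of the free-boundary field:

$$\max_x h_x=2\log N-\tfrac34\log\log N+O_P(1).$$

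The boundary cannot be dismissed by taking expectations. By (2.2), the corners contribute at least a constant times $\int_{1/N}^1r^{1-3\beta^2/2}dr$ to $ET_N/a_N$, and this diverges whenever $\eta\le3/(8\pi)$. In that range, choosing $\delta$ to make $EV=1$ would give a flat limiting surface.

### 2.4 LIMIT OF THE SURFACE

Given $\nu$, let $W$ be Gaussian white noise with $\operatorname{var}W(A)=\nu(A)$, and set

$$u(s)=\int_DG(s,x)\,W(dx)-G(s,0)\,W(D),\qquad\alpha=(1-\beta/2)^2.\tag{2.4}$$

**Theorem 2.** *Fix $\eta>0$. Jointly with $\nu_N\to\nu$, the surfaces $u_N$ converge in law to $u$, both in $L^2(D)$ and at any finite set of points of $D^\circ$. At the deleted corner, $u_N(o)/\log N\to\mathrm N(0,4/\pi^2)$ in law. Moreover, the following hold almost surely.*

*Case 1: a version of $u$ is locally Hölder in $D^\circ$ of every order below $\alpha$. On no open set is it Hölder of any order above $\alpha$.*

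*Cases 2 and 3: $u$ is essentially unbounded on every nonempty open set.*

Deleting a row of the Laplacian therefore leaves a permanent mark. The last term of (2.4) is a spike at that corner, since $G(s,0)\sim(2/\pi)\log(1/|s|)$.

## 3. HYPERPRIORS AND POSTERIOR LIMITS

Fix observations $y_1,\dots,y_m$ at points $s_1,\dots,s_m\in D^\circ$, with repeats allowed. On each lattice they are modeled as independent $\mathrm N(z(s_i),\tau^{-1})$ variables.

### 3.1 THE PARETO HYPERPRIOR

Yue and Speckman write $\delta=\tau\xi_1$ and $\eta=\tau\xi_1\xi_2$. Independently of $(\tau,\xi_2)$, they take

$$[\xi_1]=c/(c+\xi_1)^2.\tag{3.1}$$

One might hope to reach the limits of Section 2 by retuning the hyperparameters on each lattice. This is impossible.

**Theorem 3.** *Use (3.1) with any sequence $c=c_N$, and any sequence of priors on $(\tau,\xi_2)$ giving proper posteriors. For all $A>1$, $\varepsilon>0$, and continuous $f$ on $D$,*

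$$P\Big(\tau,V\in[A^{-1},A],\ \Big|\int f\,d\nu_N-\int f\,dx\Big|>\varepsilon\ \Big|\ \mathbf y\Big)\longrightarrow0 .$$

So either a variance parameter degenerates or the variance field becomes that of the nonadaptive model. The cause is that $\eta$ enters the *exponent* of $a_N$. When $\eta$ is bounded, $V$ is of order one only in a shrinking window of values of $\log\xi_1$, and the nearly flat surfaces just beyond that window receive more prior mass.

### 3.2 A HYPERPRIOR WITH A STABLE LIMIT

A remedy is to put the hyperprior on $V$ and set $\delta=V^{-1}\sum_xe^{-\gamma_x}$. The precision matrix of $\mathbf z$ stays sparse, and its normalizing constant is still proportional to $\delta^{n/2}$.

**Theorem 4.** *Give $(\tau,V,\eta)$ a proper prior that does not depend on $N$, is independent of $\mathbf h$, and has $E\tau^{(m-1)/2}<\infty$. Then the posterior of $(\tau,V,\eta,\nu_N,z)$ converges weakly to the posterior under the continuum model $z=\bar z+\sqrt V\,u$. The surface converges in $L^2(D)$ and at finite sets of interior points. In the limit, $\nu$ is almost surely nonuniform.*

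**Proof:** By Theorem 2 and dominated convergence, the prior of $(\tau,V,\eta,\nu_N,u_N)$ converges, jointly with the required point values. Put $r_i=y_i-\sqrt Vu_N(s_i)$. Integrating out $\bar z$ leaves a likelihood proportional to $\tau^{(m-1)/2}\exp\{-\tau\sum_i(r_i-\bar r)^2/2\}$. This is positive, continuous, and dominated by an integrable function of $\tau$, so the posteriors converge. Given the other variables, $\bar z\sim\mathrm N(\bar r,(m\tau)^{-1})$, which depends continuously on them. Finally, the limiting posterior of $\nu$ is absolutely continuous with respect to its prior. Under that prior $\nu$ is nonuniform, by Theorem 1 and Lemma 2 below. □

## 4. SUMMARY AND FUTURE WORK

At fixed $\eta$, the standardized BATS prior approximates the logarithmic potential of a white noise with a random intensity measure. The surface is continuous inside the square exactly when $\eta>1/(8\pi)$, which is a reason to confine the hyperprior to that range. Parameterizing by total variance makes the posterior stable under refinement.

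These results are asymptotic and concern a fixed dataset. The bound obtained in Theorem 3 is only $O(1/\log\log N)$, so it does not conflict with the good performance reported on lattices of side 30 to 60. We have not determined which alternative in that theorem occurs for a given calibration. The case in which the sample and the lattice grow together is not treated here.

## APPENDIX: PROOFS

Constants $C$ and $c$ may change from line to line and do not depend on $N$.

### A.1 PUBLISHED RESULTS USED

**(R1)** (Kahane 1985.) Let $X$ and $Y$ be centered Gaussian vectors with $\operatorname{cov}Y\le\operatorname{cov}X$ entrywise. For weights $p_i\geq0$ and bounded concave $F$ on $[0,\infty)$,

$$EF\Big(\sum p_ie^{X_i-\operatorname{var}X_i/2}\Big)\le EF\Big(\sum p_ie^{Y_i-\operatorname{var}Y_i/2}\Big).$$

**(R2)** Suppose a planar Gaussian field has covariance $-\log|x-y|$ plus a smooth function. For $\beta\le2$ the limit (2.3) exists vaguely in probability, has no atoms, and charges every open set. For $\beta<2$ and $0<q<4/\beta^2$, discs $B$ of radius $r$ in a fixed compact set satisfy

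$$E\mu(B)^q\le Cr^{(2+\beta^2/2)q-\beta^2q^2/2}.$$

See Rhodes and Vargas (2014) and Berestycki and Powell (2024) for $\beta<2$, and Duplantier et al. (2014) and Junnila, Saksman, and Webb (2019) for $\beta=2$.

**(R3)** (Junnila and Saksman 2017.) Let $X_N$ and $Y_N$ be Hölder-regular centered Gaussian fields on a compact square. Suppose the difference of their covariances is uniformly bounded and tends to zero uniformly on $|x-y|\geq\varepsilon$, for each $\varepsilon>0$. If, for deterministic measures $\rho_N$, the measures $e^{Y_N-\operatorname{var}Y_N/2}\rho_N$ converge in law to a nonatomic measure, then $e^{X_N-\operatorname{var}X_N/2}\rho_N$ has the same limit.

**(R4)** (Biskup and Louidor 2018, 2020.) Let $h^0$ be the lattice free field with zero boundary values, scaled like $\mathbf h$, and let $\beta>2$. The measure with masses $e^{\beta h^0_x}/a_N$ converges in law to an atomic measure. Its locations and masses $(x,t)$ are conditionally Poisson with intensity $c_\beta\,\Xi(dx)\,t^{-1-2/\beta}dt$. The random measure $\Xi$ on $D^\circ$ is finite, nonatomic, and of full support, and its law does not depend on $\beta$.

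**(R5)** (Acosta 2014.) Suppose centered Gaussian fields $Y_r$ on a square have covariance $-\log(r\vee|x-y|)+O(1)$, and $E\{Y_r(x)-Y_r(y)\}^2\le C|x-y|/r$ for $|x-y|\le r$. Then

$$\max Y_r=2\log(1/r)-\tfrac34\log\log(1/r)+O_P(1).$$

**(R6)** Put $\ell=\log2$. Consider the branching random walk $S$ with four children and independent $\mathrm N(2\ell,\ell)$ steps, and let $Z_j=\sum_{|v|=j}e^{-\beta S_v}$. In Cases 1, 2, and 3 respectively, define

$$w_j=2^{j(2-\beta)^2/2},\qquad w_j=(1+j)^{-1/2},\qquad w_j=(1+j)^{-3\beta/4}.$$

Then $Z_j/w_j$ is tight in Case 2 (Aïdékon and Shi 2014) and in Case 3 (Madaule 2017). For $0<\theta<2$, the number of particles in generation $k$ with $S\le\theta k\ell$ is almost surely $2^{k(2\theta-\theta^2/2+o(1))}$ (Biggins 1977).

**(R7)** (Ballot estimate; Aïdékon and Shi 2014.) A centered Gaussian random walk started at $s\ge0$ stays nonnegative for $j$ steps and ends in $[t,t+1]$, $t\geq0$, with probability at most $C(1+s)(1+t)(1+j)^{-3/2}$.

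### A.2 MASS NEAR THE BOUNDARY

Write $\mu_N\{x\}=e^{\beta h_x}/a_N$.

**Lemma 1.** *Fix $\beta>0$ and $s\in D^\circ$. As $N\to\infty$ and then $\rho\to0$, both*

$$\mu_N\{x:\operatorname{dist}(x,\partial D)\le\rho\}\qquad\text{and}\qquad\int_{|x-s|\le\rho}\log^2(|x-s|+1/N)\,\mu_N(dx)$$

*tend to zero in probability.*

**Proof:** We use Kahane's device of comparison with a cascade, here a cascade with three types of node.

*Step 1: comparison.* Let $J=\lceil\log_2N\rceil$. A half-open dyadic square of level $J$ contains at most one site. For a dyadic square $Q$ of level $k\ge1$, put $b(Q)=1$, $2$, or $4$ according as its closure touches no side, one side, or two sides of $D$. Call these *inner*, *edge*, and *corner* squares. Attach independent $\mathrm N(0,b(Q)\ell)$ variables to all squares. Let $Y_Q$ be their sum over $Q$ and its ancestors, and put $S_Q=2k\ell-Y_Q$. A site takes the values of its level-$J$ square.

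The number $b(Q)$ counts the maps $R$ for which $RQ$ touches $Q$ on the torus. For a given $R$, the number of levels up to $J$ at which $x$ and $y$ share such a square is at most $-\log_2(|x-Ry|+1/N)+C$. Equality holds up to a constant when $x=y$. By (2.2),

$$\operatorname{cov}(Y_x,Y_y)\le\operatorname{cov}(h_x,h_y)+C,\qquad|\operatorname{var}Y_x-\operatorname{var}h_x|\le C.$$

Add to $\mathbf h$ an independent $\mathrm N(0,C)$ constant and apply (R1) with $F(t)=t\wedge1$. This shows that it suffices to prove the lemma with $Y$ in place of $h$. Since $a_N\asymp N^{2\beta}w_J$, we may give site $x$ the mass $e^{-\beta S_x}/w_J$.

*Step 2: inner subtrees.* We claim that

$$EZ_j^q\le Cw_j^q\quad\text{if }0<q\le1\text{ and }q<2/\beta.\tag{A.1}$$

In Case 1 this follows from $EZ_j=w_j$. Otherwise, choose $A$ with $P(Z_j>Aw_j)\le1/4$ for all $j$, and fix a small $\theta>0$. By (R6), for large $k$ there are, with probability at least $1/2$, at least $2^{k\theta(2-\theta)}$ particles in generation $k$ with $S\le\theta k\ell$. It follows that

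$$P(Z_j>A2^{\beta\theta k}w_j)\le2^{-k\theta(2-\theta)}\quad\text{for all }j.$$

Indeed, if this failed, the independent subtrees of those particles would give $P(Z_{j+k}>Aw_j)\ge(1-e^{-1})/2>1/4$, which is impossible because $w_{j+k}\le w_j$. This tail bound proves (A.1) for $q<(2-\theta)/\beta$, and $\theta$ is arbitrary.

*Step 3: reduction to the boundary tree.* Let $\mathcal D_k$ be the set of edge and corner squares of level $k$. Group the sites by their last ancestor of either type. For sites within $\rho$ of $\partial D$ and large $N$, that ancestor has level at least $k_0=\lfloor\log_2(1/\rho)\rfloor-1$. Condition on the variables of all edge and corner squares. By subadditivity of $t^q$ and (A.1), the conditional $q$th moment of the mass of these sites is at most

$$C\sum_{k=k_0}^J\Big(\frac{w_{J-k}}{w_J}\Big)^q\sum_{Q\in\mathcal D_k}e^{-\lambda S_Q},\qquad\lambda=q\beta.\tag{A.2}$$

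It is enough to show that (A.2) tends to zero in probability.

An edge square has two edge children, which together multiply the expectation of $e^{-\lambda S}$ by $2^{(1-\lambda)^2}$. A corner square also has one corner child, with multiplier $2^{2\lambda(\lambda-1)}$.

In Case 1 take $q=\min(1,1/\beta)$. Then $\lambda\le1$, and the $k$th term of (A.2) has mean at most $Ck\,2^{k\{(1-\lambda)^2-q(2-\beta)^2/2\}}$. The exponent is negative, which settles this case.

*Step 4: Cases 2 and 3.* Take $\lambda=5/4$. The edge squares form binary trees, whose *roots* are the edge children of corner squares. Let $E_a$ be the event that every corner square and root of level $i$ has $S\ge i\ell-a$, for all $i$, and that every edge square has $S\ge-a$.

Along corner squares and roots, $S/i\to2\ell$ almost surely, so $\sum_{\rm roots}e^{-S}<\infty$. In each binary tree the generation sums of $e^{-S}$ form a martingale. Hence a tree whose root has $S=s$ ever falls below $-a$ with probability at most $e^{-s-a}$. Therefore $P(E_a)\to1$ as $a\to\infty$.

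Weighting by $e^{-S}$ turns the $\mathrm N(2\ell,2\ell)$ edge steps into those of a centered Gaussian walk $X$. For a root at $s\ge-a$, the expected sum of $e^{-\lambda S}$ over its $j$th-generation descendants whose paths stay above $-a$ is therefore

$$e^{-s}E_s\big[e^{-X_j/4};\ \min_{i\le j}X_i\ge-a\big]\le C_ae^{-s/2}(1+j)^{-3/2},$$

by (R7). Summing over roots and adding the corner squares gives

$$E\Big[\sum_{Q\in\mathcal D_k}e^{-\lambda S_Q};E_a\Big]\le C_a\sum_{i\le k}2^{-i/2}(1+k-i)^{-3/2}\le C_ak^{-3/2}.$$

Also $(w_{J-k}/w_J)^q\le\{(1+J)/(1+J-k)\}^{15/16}$. Splitting the sum at $k=J/2$, the mean of (A.2) on $E_a$ is at most $C_a(k_0^{-1/2}+J^{-1/2})$. This proves the first assertion.

*Step 5: an interior point.* For small $\rho$ and $k\ge k_0$, the sites with $|x-s|+1/N\asymp2^{-k}$ lie in boundedly many inner squares of level $k$. Choose $q$ so small that (A.1) holds and $\lambda\le1/2$. Then $Ee^{-\lambda S_Q}\le2^{2k\lambda(\lambda-1)}$ and $w_{J-k}/w_J\le(1+k)^\beta$. The $q$th moment of the second quantity is thus at most $C\sum_{k\ge k_0}k^C2^{-ck}$. □

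### A.3 PROOF OF THEOREM 1

We first prove that $\mu_N$, up to a scalar factor, converges vaguely on $D^\circ$.

*Cases 1 and 2.* Make the step function $h$ Lipschitz by interpolating across strips along the cell edges. Take the strips so thin that their expected mass vanishes in the limit. By Fact 1, $\beta h$ and $\beta\Gamma_{1/N}$ satisfy (R3) on compact subsquares of $D^\circ$, and the difference of their variances converges to a constant off the strips. Hence (R2) and (R3) show that $\mu_N$ converges vaguely in law to a constant multiple of $\mu$.

*Case 3.* Subtract from $h$ its average over the boundary sites, obtaining $\tilde h$. That average has bounded variance by (2.2). The change therefore leaves $\nu_N$ unaltered and affects neither Lemma 1 nor the tightness claim. By the Markov property, $\tilde h=h^0+\phi_N$, where $\phi_N$ is discrete harmonic and independent of $h^0$.

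Fact 1 and the standard asymptotics of the Dirichlet Green function show that $\operatorname{var}\phi_N$ is locally bounded and that $\operatorname{cov}\phi_N$ converges off the diagonal. Interior gradient estimates for discrete harmonic functions give tightness for locally uniform convergence. Thus $\phi_N$ converges in law to a continuous Gaussian field $\phi$.

By (R4), the masses $e^{\beta\tilde h_x}/a_N$ converge vaguely to an atomic measure. Multiplying each mass by $e^{\beta\phi(x)}$ changes the Poisson intensity to

$$c_\beta\,e^{2\phi(x)}\Xi(dx)\,t^{-1-2/\beta}dt.\tag{A.3}$$

*All cases.* Vague convergence and Lemma 1 make the total masses tight, so the vague limit is finite. Lemma 1 then upgrades vague convergence to weak convergence on $D$, with no mass on $\partial D$. The limiting total mass is positive. Hence $\log(T_N/a_N)$ is tight and $\nu_N$ converges.

In Case 3, $e^{2\phi}\Xi$ must be finite, since otherwise (A.3) would produce infinitely many masses above one. The masses are then the jumps of a stable subordinator of index $2/\beta=\sqrt{8\pi\eta}$, with conditionally iid locations. Normalizing them gives the stated law. □

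### A.4 PROOF OF THEOREM 2

*Convergence.* By Fact 1, the maps $x\mapsto k_N(\cdot,x)\in L^2(D)$ converge uniformly to the continuous map $x\mapsto G(\cdot,x)-G(\cdot,0)$. Couple the measures so that $\nu_N\to\nu$ almost surely. The conditional covariance operators of (2.1) then converge in trace norm, so the conditional Gaussian laws converge.

To include a value $u_N(s)$, cut off $k_N(s,\cdot)$ continuously within distance $\rho$ of $s$. The same argument applies to the truncated variable. By Lemma 1, the conditional variance of the part removed vanishes in probability as $N\to\infty$ and $\rho\to0$. Fatou's lemma gives the same for the limit.

At the corner, $G_N(o,o)=(2/\pi)\log N+O(1)$. The function $G_N(o,\cdot)/\log N$ is bounded and tends to zero uniformly away from the origin. Since $\nu\{0\}=0$, the conditional variance of $u_N(o)/\log N$ tends to $4/\pi^2$.

*Hölder continuity in Case 1.* Fix $0<\alpha'<\alpha$ and a compact subset of $D^\circ$. Apply (R2) with $q=2/\beta$ to a cover by $O(r^{-2})$ discs of radius $r$. The probability that some disc has mass above $r^{2\alpha'}$ is at most $Cr^{2q(\alpha-\alpha')}$. By Borel–Cantelli, $\nu(B(x,r))\le Cr^{2\alpha'}$ throughout the set, with random $C$.

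Let $d=|s-t|$. If $|s-x|>2d$, then $|G(s,x)-G(t,x)|\le Cd/|s-x|$. Otherwise this difference is at most $C\{1+\log^+(d/|s-x|)+\log^+(d/|t-x|)\}$. Summing over dyadic annuli gives $\operatorname{var}\{u(s)-u(t)\mid\nu\}\le Cd^{2\alpha'}$. Kolmogorov's criterion completes this part.

The negative statements require discs of unusually large mass.

**Lemma 2.** *In Cases 1 and 2, every nonempty open $O\subset D^\circ$ contains random discs $B_r$, with deterministic radii $r\to0$, such that*

$$\mu(B_r)\ge r^{2\alpha}\{\log(1/r)\}^{-3\beta/4}e^{O_P(1)}.$$

**Proof:** Adding a continuous random function to $\Gamma$ changes $\mu$ locally by a factor bounded above and below. We may therefore take $\Gamma$ to be the continuum free field with zero boundary values. Lay a grid $\{x_i\}$ of spacing $2r$ on a fixed closed square in $O$, and let $B_i=B(x_i,r)$. By the Markov property, $\Gamma$ is a sum of independent zero-boundary fields in the $B_i$ and an independent field $\varphi$ that is harmonic in each $B_i$.

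On the concentric discs $\frac34B_i$, the covariance of $\varphi$ is $-\log(r\vee|x-y|)+O(1)$. Within each of them, $E\{\varphi(x)-\varphi(y)\}^2\le C|x-y|^2/r^2$. Both facts follow from the explicit Green function of a disc.

Let $Y$ be the bilinear interpolant of the values $\varphi(x_i)$. Take $C/r$-Lipschitz cutoffs $\chi_i$, equal to one on $\frac12B_i$ and supported in $\frac34B_i$, and put

$$Y'=Y+\sum_i\chi_i\{2\varphi(x_i)-\varphi-Y\}.$$

Both $Y(x)$ and $Y'(x)$ are affine combinations of values of $\varphi$ within $O(r)$ of $x$, with bounded, $C/r$-Lipschitz coefficients. So both fields satisfy (R5). If $i^*$ maximizes $\varphi(x_i)$, then on $\frac12B_{i^*}$,

$$\varphi=2\max Y-Y'\ge2\max Y-\max Y'=2\log(1/r)-\tfrac34\log\log(1/r)+O_P(1).$$

The index $i^*$ is independent of the zero-boundary fields. By scaling, the chaos of the field in $B_{i^*}$ gives $\frac12B_{i^*}$ a mass equal to $r^{2+\beta^2/2}$ times a positive variable with a fixed law. Multiplying by $e^{\beta\inf\varphi}$ proves the lemma. □

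*Irregularity.* A sequence of centered Gaussian variables whose variances tend to infinity is almost surely unbounded. We apply this conditionally on $\nu$, for each $O$ in a countable base of discs with closure in $D^\circ$. When using Lemma 2, we pass to a subsequence along which the divergence is almost sure.

In Case 1, let $s$ be the center of $B_r$ and take $t\in O$ with $|t-s|=3r$. For small $r$, the kernel of $u(s)-u(t)$ is at least $c>0$ on $B_r$. Hence $\{u(s)-u(t)\}/r^{\alpha'}$ has diverging conditional variance for every $\alpha'>\alpha$.

In the other cases, the average of $u$ over a small disc $B\subset O$ of radius $r$ has conditional variance at least $c\,\nu(B)\log^2(1/r)$. In Case 2, Lemma 2 makes this at least $\{\log(1/r)\}^{1/2}e^{O_P(1)}$. In Case 3 it diverges for discs shrinking to an atom in $O$. The averages are therefore unbounded, so $u\notin L^\infty(O)$. □

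### A.5 PROOF OF THEOREM 3

Condition on $\tau\in[A^{-1},A]$ and on $\xi_2$. All bounds will be uniform in these and in $c_N$. The variable $t=\log\xi_1$ is a priori independent of $\mathbf h$, and its density $p$ satisfies $|(\log p)'|\le1$. Increasing $t$ by $v$ multiplies $\delta$ by $e^v$ and $\beta$ by $e^{-v/2}$.

After $z$ is integrated out, the likelihood $\mathcal L(t,\mathbf h)$ is a centered Gaussian density evaluated at the contrasts of $\mathbf y$. It is bounded above. It is bounded away from zero whenever

$$\Sigma=V\sum_i\int k_N(s_i,x)^2\,\nu_N(dx)$$

is bounded, and $\Sigma\le CV\log^2N$ always holds. Put $H=(\log N)^6$. We split the event in the theorem according to the size of $\delta$.

*The part with $\delta\ge nH$.* Condition also on $\mathbf h$. Let $F(t)=\log(T_N/n)=\log(V\delta/n)$. Jensen's inequality gives $F(t+v)\le e^{-v/2}F(t)$ for $v\ge0$, so

$$\log V(t+v)\le\log V(t)-v-(1-e^{-v/2})F(t).\tag{A.4}$$

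Suppose the set $I=\{t:\delta\ge nH,\ A^{-1}\le V\le A\}$ is nonempty, and let $t_0$ be its least element. Then $F(t_0)\ge\log(H/A)$. By (A.4), $I\subset[t_0,t_0+C/\log H]$, and $V\le CH^{-1/3}$ on $[t_0+1,t_0+2]$. On the latter interval $\Sigma\le C$, so $\mathcal L\ge c$. Comparing the two intervals, $I$ has conditional posterior probability at most $C/\log H$.

*The part with $\delta<nH$.* Since $\sum_xh_x=0$, we have $T_N\ge n$. Thus $V\le A$ confines $t$ to the interval $I'=\{t:n/A\le\delta<nH\}$, whose length is $\log(AH)$.

Take $t\in I'$, with corresponding $\beta$. Throughout $t+\log(1+\beta^2\log N)+[0,1]$, the new value of $\beta^2$ is at most $1/\log N$ and the new $\delta$ is at least $n/A$. There (2.2) gives $E\Sigma\le C$, and hence $E\mathcal L\ge c$. Consequently

$$\int p(t')\,E\mathcal L(t',\mathbf h)\,dt'\ge\frac{c\,p(t)}{1+\beta^2\log N}\qquad\text{for every }t\in I'.$$

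The posterior probability of this part is therefore at most

$$C\log(AH)\,\sup_{\beta>0}\,(1+\beta^2\log N)\,\pi_N(\beta),\tag{A.5}$$

where $\pi_N(\beta)$ is the prior probability, at fixed $\beta$, that $T_N\le nAH$ and $|\int f\,d\nu_N-\int f\,dx|>\varepsilon$.

Suppose first that $\beta\le(\log N)^{-1/3}$. By (2.2), both $|\operatorname{var}h_x-\log N|$ and $|\operatorname{cov}(h_x,h_y)|$ have a bounded exponential moment under the uniform distribution on sites. Hence $n^{-1}N^{-\beta^2/2}\sum_xf(x)e^{\beta h_x}$ has mean $\int f\,dx+o(1)$ and variance $O(\beta^2)$. The same holds with $f=1$. Chebyshev's inequality gives $\pi_N(\beta)\le C\beta^2$. These values of $\beta$ contribute $O\{(\log N)^{-1/3}\}$ to the supremum.

Suppose next that $\beta>(\log N)^{-1/3}$. If $T_N\le nAH$, the zero sum and Jensen's inequality give

$$\|\mathbf h\|:=n^{-1}\sum_x|h_x|=2n^{-1}\sum_xh_x^+\le2\beta^{-1}\log(1+AH)=o\big(\sqrt{\log N}\big).$$

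By (2.2), $E\|\mathbf h\|\ge c\sqrt{\log N}$, and $\|\mathbf h\|$ is a maximum of linear forms with bounded variances. Gaussian concentration gives $\pi_N(\beta)\le N^{-c}$.

Moreover, $\|\mathbf h\|$ dominates the absolute values of the four averages $n^{-1}\sum_xh_x\cos(j\pi x_1)$, $j=1,\dots,4$. Their covariance matrix has a positive definite limit by Fact 1, so $\pi_N(\beta)\le C(\beta^{-1}\log H)^4$. The geometric mean of the two bounds is $CN^{-c/2}\beta^{-2}\log^2H$.

It follows that (A.5) is $O\{(\log N)^{-1/3}\log\log N\}$. The two parts together have posterior probability $O(1/\log\log N)$. □
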